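# Cohesive Decentralized Swarms of Any Size Using Nonsmooth Rotation Equivariant Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized flocking controller must align the agents' velocities without breaking the links over which they communicate. Rotation equivariant graph neural networks (GNNs) do this well in simulations with a few hundred agents, but they carry no guarantee as the flock grows. We construct, in every dimension, a rotation equivariant controller with fixed memory that guarantees connectivity, separation and alignment for any number of agents. Its accelerations and the spacing margin it needs are independent of the flock's size and shape. The controller aggregates velocities through a new equivariant Lipschitz center of a point set that is determined by a bounded number of the points. We also prove that such guarantees require nonsmoothness. On a planar lattice, every differentiable finite-memory controller at equilibrium amplifies small velocity perturbations by a factor of order at least $T^{1/4}$ within $T$ steps, for arbitrarily large $T$. This covers time-delayed aggregation GNNs with any weights, and the exponent is sharp. In three dimensions, differentiable controllers lose a factor $\log N$ on $N$ agents even with unlimited memory.

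## 1 Introduction

Fleets of vehicles and mobile sensors are usually too large for every agent to talk to every other. Each agent sees only its nearby neighbors, and often has no compass and no absolute velocity measurement. The flock must nevertheless achieve **alignment**, **cohesion** and **separation**.

Tanner et al. [1] prove that a decentralized controller achieves these objectives *if* the communication graph stays connected, an assumption that can fail. Tolstaya et al. [2] improve cohesion by training time-delayed aggregation GNNs (TDAGNNs). Transue and Wang [3] make these networks rotation equivariant (ETDAGNN), bound their generalization gap, and test them on up to 400 agents. Honor et al. [4] use equivariance to remove the need for a shared reference frame. This work leaves two questions open. (1) Can one equivariant controller, with fixed memory and bounded acceleration, guarantee all three objectives for flocks of every size? (2) Can the existing architectures give the same guarantees?

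Several controllers are designed to preserve connectivity. Zavlanos et al. [5] use unbounded potentials. Savla et al. [6] identify states from which bounded inputs can keep the links, and compute such inputs by a distributed iteration. The sufficient conditions in [7, 8] involve the algebraic connectivity of the graph, which deteriorates in large flocks. Linear serial consensus gives size-independent bounds on velocity errors and on Laplacian-weighted position errors, and Hansson and Tegling [9] ask for size-independent guarantees for nonlinear designs. To our knowledge, none of these results answers question (1).

Known limitations of local feedback mostly concern persistent disturbances. Variance scalings for linear controllers on lattices are derived in [10, 11]. Farnam and Sarlette [12] show that even nonlinear homogeneous controllers cannot keep a long chain together under adversarial disturbances. These results do not answer question (2), since in [2, 3] the only perturbation is the initial velocity.

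We approach both questions through the aggregation step, in which an agent combines the velocities it has heard about into one center. Three classical centers each lack one necessary property.

- The center of the **bounding box** is Lipschitz and is determined by $2d$ points, but it requires a common compass.
- The **circumcenter** is equivariant and is determined by $d+1$ points, but it is not Lipschitz [13].
- The **Steiner point** is equivariant and Lipschitz (see [14]), but it depends on every vertex of the convex hull.

We construct a center with all three properties. Two ideas in our use of it are borrowed. Paying for the movement of a center with a monotone potential is the argument of Bubeck et al. [15] for the Steiner point of nested convex bodies. Forwarding only a small determining subset is the scheme of Notarstefano and Bullo [16] for enclosing balls and boxes.

## 2 Our contributions

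- We construct an equivariant Lipschitz center in $\mathbb R^d$ that is determined by a bounded number of points. In the plane, 40 points suffice (Theorem 3).
- We use it to answer question (1) affirmatively. The spacing margin that the controller needs is optimal up to a factor depending only on $d$ (Theorem 4).
- We answer question (2) negatively. No choice of depth, width, history length or weights gives TDAGNN or ETDAGNN a bounded gain from initial velocities to link deformation. We find the sharp growth exponent for differentiable finite-memory controllers (Theorem 6 and Proposition 8).
- We show that in three dimensions the obstruction persists with unlimited memory (Theorem 9).

### 2.1 Organization

Section 3 fixes the model. Section 4 presents the center and the controller, and Section 5 treats differentiable controllers. The appendix contains the proofs.

## 3 Background

### 3.1 Flock representation and definitions

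Agent $i$ has position $x_i$ and velocity $v_i$ in $\mathbb R^d$. Its acceleration is held constant during each step of length $\tau$, so
$$x_i(t+1)=x_i(t)+\tau v_i(t)+\tfrac12\tau^2a_i(t),\qquad v_i(t+1)=v_i(t)+\tau a_i(t).$$
Its neighbors at step $t$ are $\mathcal N_i(t)=\{j\ne i:|x_j(t)-x_i(t)|\le R\}$.

**Definition 1 (Finite-memory controller).** Each agent has a memory $y_i$ in a fixed finite-dimensional space, with the same initial value for all agents. A *finite-memory controller* is a single map $\mathcal F$ with
$$\big(a_i(t),y_i(t+1)\big)=\mathcal F\Big(y_i(t),\ \big(x_j(t)-x_i(t),\,v_j(t)-v_i(t),\,y_j(t)\big)_{j\in\mathcal N_i(t)}\Big).$$
It is *equivariant* if the memory is a list of vectors in $\mathbb R^d$, initially zero, and applying any $g\in O(d)$ to all inputs applies $g$ to all outputs.

The neighbors are listed in an arbitrary order that does not depend on the coordinate frame. GNNs ignore this order.

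**Definition 2 (Link gain).** Fix a controller and initial positions with no pair at distance exactly $R$. Write $x_{ij}=x_i-x_j$. The *link gain* up to step $T$ is
$$\Gamma(T)=\limsup_{V\downarrow0}\ \sup\frac{|x_{ij}(t)-x_{ij}(0)|}{V\tau}.$$
The supremum is over initial velocities of norm at most $V$, pairs with $j\in\mathcal N_i(0)$, and steps $t\le T$.

### 3.2 Time-delayed aggregation graph neural networks

In TDAGNN and its variants [2, 3], the feature $h_i^1(t)$ is the sum or mean over neighbors of
$$\big(v_i-v_j,\ x_{ij}/|x_{ij}|^4,\ x_{ij}/|x_{ij}|^2\big).$$
For $2\le k\le K$, the feature $h_i^k(t)$ is the mean of $h_j^{k-1}(t-1)$ over neighbors. We take the history before step $0$ to be zero. A neural network maps $(h_i^1,\dots,h_i^K)$ to $a_i$. Its activations are $\tanh$ or, in ETDAGNN, the maps $x\mapsto x\tanh|x|$ and $x\mapsto x\ln(1+|x|)/|x|$. All of these are differentiable everywhere.

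## 4 Equivariant controllers for flocks of any size

### 4.1 A rotation equivariant center

**Theorem 3 (Center determined by few points).** For every $d$ there are constants $m$ and $L$, and maps $S\mapsto c(S)\in\mathbb R^d$ and $S\mapsto\Phi(S)\in\mathbb R$ on nonempty finite subsets of $\mathbb R^d$, with the following properties.

1. $c(gS+p)=gc(S)+p$ and $\Phi(gS+p)=\Phi(S)$ for all $g\in O(d)$ and $p\in\mathbb R^d$.
2. If $S\subset S'$, then $|c(S')-c(S)|\le L\big(\Phi(S')-\Phi(S)\big)$.
3. If $S$ lies within distance $V$ of $p$, then $0\le\Phi(S)\le V$ and $|c(S)-p|\le LV$.
4. Every $S$ has a subset $M$ of at most $m$ points with $\Phi(M)=\Phi(S)$, and hence $c(M)=c(S)$.

The map $c$ is $2L$-Lipschitz in the Hausdorff distance. For $d=2$ one can take $m=40$.

The construction rests on a dichotomy. We measure the instability of the circumcenter by a number $\sigma\ge0$. If $\sigma=0$, the circumcenter already behaves well. If $\sigma>0$, the set has a quadratic anisotropy of size comparable to $\sigma$, which singles out a partial frame. That frame has a smaller symmetry group, so we can argue by induction on the group. The frame may turn at rate $1/\sigma$, but the center depends on the frame only at rate $\sigma$.

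### 4.2 The controller

Agent $i$ keeps a list $M_i(t)$ of $m$ velocities, with repetitions allowed. Initially every entry is $v_i(0)$. At each step it computes
$$S_i(t)=\bigcup_{j\in\mathcal N_i(t)\cup\{i\}}M_j(t),\qquad a_i(t)=\frac{c(S_i(t))-v_i(t)}{\tau}.\tag{1}$$
It then concatenates these lists and takes $M_i(t+1)$ to be the first $m$-tuple of entries, in lexicographic order of indices, with $\Phi(M_i(t+1))=\Phi(S_i(t))$.

The agent actually stores $y_i=M_i-v_i$, and converts a neighbor's list by adding $v_j-v_i$. By property 1, this is an equivariant finite-memory controller.

**Theorem 4 (Size-independent flocking).** Consider any finite flock whose initial velocities lie in a ball of radius $V$. Put $\delta=2LV\tau$. Controller (1) has the following guarantees, which also hold between sampling times.

- **(a) Effort.** Every agent satisfies $\tau\sum_{t\ge0}|a_i(t)|\le LV$.
- **(b) Cohesion.** If $|x_{ij}(0)|\le R-\delta$, then $i$ and $j$ remain neighbors, and $x_{ij}$ stays within $\delta$ of $x_{ij}(0)$.
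- **(c) Separation.** Every pair satisfies $|x_{ij}|\ge\min\{|x_{ij}(0)|,R-\delta\}-\delta$ at all times.
- **(d) Alignment.** Suppose the pairs in (b) form a connected graph. Then all velocities are equal and constant after finitely many steps. For agents $k$ hops apart in this graph, the integral of $|v_i-v_j|$ over all time is at most $k\delta$.

In particular, $\Gamma(T)\le2L$ for every formation and every $T$. The proofs of (a)–(c) apply equally to infinite lattices.

**Bounded acceleration.** Given a velocity bound $V$ and an acceleration limit $a_{\max}$, choose $\tau=LV/a_{\max}$. Then $|a_i|\le a_{\max}$ and $\delta=2L^2V^2/a_{\max}$. Two agents separating at speed $2V$ need a margin of $V^2/a_{\max}$ under any controller. Thus, up to a constant, an arbitrary flock needs no more margin than two agents.

**Permutation invariance.** The proof uses only that $M_i(t+1)\subset S_i(t)$ has the same potential as $S_i(t)$. For separated agents in the plane, this lets us discard the order of the neighbors. The direction to each neighbor defines two orthonormal frames. In each frame, sort $S_i(t)$ by coordinates and select the first admissible tuple, and then keep the union of the selections. This uses at most $80|\mathcal N_i(t)|$ vectors, and a fixed positive separation bounds the degree.

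## 5 Scalability analysis of differentiable controllers

### 5.1 Finite memory in the plane

Place the agents on a lattice $\mathbb Zb_1+\mathbb Zb_2\subset\mathbb R^2$, where $|b_1|,|b_2|<R$ and no lattice vector has length $R$. Let all agents order their neighbors in the same way.

**Assumption 5.** At the input given by this lattice, equal velocities and the initial memory, the map $\mathcal F$ is differentiable and leaves the memory unchanged.

Equivariance, reciprocity of the interactions and stability are not assumed.

**Theorem 6 (Unbounded link gain).** Every finite-memory controller satisfying Assumption 5 has
$$\limsup_{T\to\infty}\ T^{-1/4}\,\Gamma(T)>0.$$

The bound at step $T$ involves only the $N=O(T^2)$ agents within $T$ hops of one link. In terms of the size of that patch, the gain is of order at least $N^{1/8}$ along a sequence of sizes.

The features of Section 3.2 vanish on a lattice with equal velocities, because neighbors come in opposite pairs. Hence Assumption 5 holds for these networks.

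**Corollary 7.** The conclusion of Theorem 6 holds for TDAGNN and ETDAGNN, with sum or mean aggregation, for every history length, depth, width and choice of weights.

**Proposition 8 (Sharpness).** On $\mathbb Z^2$ with $1<R<\sqrt2$, the equivariant controller
$$a_i=\frac18\sum_{j\in\mathcal N_i}\Big(\frac{x_j-x_i}{\tau^2}+\frac{v_j-v_i}{\tau}\Big)$$
satisfies Assumption 5 and has $\Gamma(T)=O(T^{1/4})$.

The mechanism is the focusing of waves. Its effect on $L^\infty$ estimates for hyperbolic equations is classical [17], and the rate $t^{1/4}$ is familiar for viscously damped planar waves [18]. Theorem 6 shows that no finite amount of internal dynamics avoids it.

### 5.2 Arbitrary memory in space

**Theorem 9.** Let $1<R<\sqrt2$. There are a constant $\kappa>0$ and connected formations in $\mathbb Z^3$, with arbitrarily large numbers $N$ of agents, that have the following property. Consider any deterministic control law that uses relative measurements and one hop of communication per step. It may have unlimited memory and may depend on the time, the agent and the formation. If each $x_i(t)$ is differentiable in the initial velocities at zero, then
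$$\sup_T\Gamma(T)\ge\kappa\log N.$$

## 6 Conclusion

Rotation equivariance, fixed memory and bounded acceleration are compatible with flocking guarantees at every size. What keeps time-delayed aggregation GNNs from having a bounded link gain is their differentiability, and training cannot remove this obstruction. This suggests building learned controllers around nonsmooth aggregators such as (1).

Our results have limits. The constant $L$ is large and has not been optimized. Theorem 4 assumes synchronous steps and exact measurements, and it preserves the initial spacing instead of regulating it. The lower bounds concern the amplification of small perturbations, and do not by themselves show that a link breaks.

## Appendix A Proofs

### A.1 Preliminaries

We use the following standard consequence of Helly's theorem.

**Lemma 10.** Let $Z$ be a compact metric space, and let $\varphi:\mathbb R^k\times Z\to\mathbb R$ be continuous and convex in its first argument. Suppose $\max_{u\in Z}\varphi(\cdot,u)$ attains its minimum. Then some $U\subset Z$ with $|U|\le k+1$ gives the same minimum of $\max_{u\in U}\varphi(\cdot,u)$.

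*Proof.* Let $y^*$ be a minimizer, let $v$ be the minimum, and let $K$ be a closed ball about $y^*$. For $\epsilon>0$, the compact convex sets $\{y\in K:\varphi(y,u)\le v-\epsilon\}$ have empty intersection. By Helly's theorem, so do $k+1$ of them. A limit point of these tuples as $\epsilon\to0$ gives $U$ with $\max_U\varphi\ge v$ on $K$. Thus $y^*$ is a local, and hence global, minimizer of $\max_U\varphi$, with value $v$. ∎

We also use two published results.

**Oscillatory integrals** [19, Chapter VIII]. If $\gamma$ is a smooth regular plane arc with nonvanishing curvature and $\chi$ is smooth with compact support, then
$$\Big|\int\chi(y)e^{-ix\cdot\gamma(y)}\,dy\Big|\le C(1+|x|)^{-1/2}.\tag{2}$$

**Expanders** [20]. There are a constant $C$ and connected 3-regular graphs with arbitrarily many vertices $n$ such that every map $f$ from the vertices to $\ell^1$ satisfies
$$\frac1{n^2}\sum_{u,v}\|f(u)-f(v)\|_1\le C\max_{u\sim v}\|f(u)-f(v)\|_1.\tag{3}$$

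### A.2 The equivariant center

Let $E\neq0$ be a Euclidean space with unit sphere $S_E$. An *$(m,L)$-center on $E$*, where $L\ge1$, is a pair of maps $c:C(S_E)\to E$ and $\Phi:C(S_E)\to\mathbb R$ with the following properties.

- **(C1)** For $\lambda>0$, $a\in\mathbb R$ and $p\in E$, the function $\tilde h=\lambda h+a+\langle p,\cdot\rangle$ has $c(\tilde h)=\lambda c(h)+p$ and $\Phi(\tilde h)=\lambda\Phi(h)+a$.
- **(C2)** If $h\le h'$, then $|c(h')-c(h)|\le L(\Phi(h')-\Phi(h))$.
- **(C3)** Each $h$ has a *witness* $U\subset S_E$ with $|U|\le m$. This means that $\Phi(h')=\Phi(h)$ whenever $h'\le h$ and $h'=h$ on $U$.

By (C1), $c(0)=0$ and $\Phi(0)=0$. Comparing $h'$ with $h+\|h-h'\|_\infty$, and conversely, gives
$$|\Phi(h')-\Phi(h)|\le\|h'-h\|_\infty,\qquad|c(h')-c(h)|\le2L\|h'-h\|_\infty.\tag{4}$$
Write $[h]=\inf_p\operatorname{Lip}(h-\langle p,\cdot\rangle)$. A $b$-Lipschitz function on $S_E$ is within $b$ of a constant, so
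$$|c(h)-p|\le2L\operatorname{Lip}(h-\langle p,\cdot\rangle).\tag{5}$$

Suppose a group $G$ acts orthogonally on $E$, and put $(gh)(u)=h(g^{-1}u)$. A center is *$G$-equivariant* if $c(gh)=gc(h)$ and $\Phi(gh)=\Phi(h)$.

**Proposition 11.** Every orthogonal representation $E$ of a compact Lie group $G$ has a $G$-equivariant $(m,L)$-center for some $m$ and $L$.

We argue by lexicographic induction on the dimension of $G$ and its number of components. We may therefore assume the proposition for all representations of all proper closed subgroups of $G$.

**Lemma 12 (Centers in a moving frame).** Let $E$ and $W$ be orthogonal representations of $G$, where $W\ne0$ has no nonzero fixed vector. Under the induction hypothesis, there are constants $m,L,C$ and $(m,L)$-centers $(c_z,\Phi_z)$ on $E$, indexed by $z\in S_W$, such that
$$c_{gz}(gh)=gc_z(h),\qquad\Phi_{gz}(gh)=\Phi_z(h),$$
$$|c_z(h)-c_{z'}(h)|+|\Phi_z(h)-\Phi_{z'}(h)|\le C\,[h]\,|z-z'|.\tag{6}$$

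*Proof.* By (C1), it suffices to prove the bound $C|z-z'|$ for functions with $\|h\|_\infty\le1$ and $\operatorname{Lip}h\le1$.

First fix an orbit $O=Gz_0$. The stabilizer $H$ of $z_0$ is a proper closed subgroup, so $E$ has an $H$-equivariant center $(c,\Phi)$. For $z=gz_0$, define $c_z(h)=gc(g^{-1}h)$ and $\Phi_z(h)=\Phi(g^{-1}h)$. These do not depend on the choice of $g$.

The submersion $g\mapsto gz_0$ has smooth local sections, and $O$ is compact. Hence any $z,z'\in O$ satisfy $z'=gz$ for some $g$ with $\|g-I\|_{E\to E}\le C|z-z'|$. Since $c_{z'}(h)=gc_z(g^{-1}h)$ and $\Phi_{z'}(h)=\Phi_z(g^{-1}h)$, estimate (4) gives (6) on $O$.

Each orbit has an invariant tubular neighborhood on which the nearest-point projection is equivariant and Lipschitz. Cover $S_W$ by finitely many of these, with projections $\pi_\alpha$. Choose a subordinate $G$-invariant Lipschitz partition of unity $\chi_\alpha$, for example by normalizing cutoffs of the distances to the orbits. Set
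$$(c_z,\Phi_z)=\sum_\alpha\chi_\alpha(z)\big(c^\alpha_{\pi_\alpha z},\Phi^\alpha_{\pi_\alpha z}\big).$$
A convex combination of centers is a center, with the union of their witnesses as a witness. Each summand is bounded and Lipschitz in $z$, which gives (6). ∎

*Proof of Proposition 11.* If $E=\mathbb Re$ with $|e|=1$, take
$$c(h)=\tfrac12\big(h(e)-h(-e)\big)e,\qquad\Phi(h)=\tfrac12\big(h(e)+h(-e)\big).$$
If $E$ is an orthogonal sum of invariant subspaces that have equivariant centers, restrict $h$ to their spheres, add the centers and average the potentials. We may thus assume that $E$ is irreducible, of dimension $n\ge2$.

Let $W$ be the space of traceless symmetric operators on $E$, with the Frobenius norm and the conjugation action. The eigenspaces of a fixed operator are invariant, so $W$ has no nonzero fixed vector. Lemma 12 gives families $(c_z^E,\Phi_z^E)$ on $E$ and $(c_z^W,\Phi_z^W)$ on $W$, with common constants $L,C\ge1$. Fix
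$$\eta=\frac1{2n},\qquad\beta=\frac{\eta^2}{12},\qquad\epsilon=\frac{\beta}{8LC}.$$
For $h\in C(S_E)$, $p\in E$ and $q\in W$, define
$$F_h(p,q)=\max_{u\in S_E}\big(h(u)-\langle p,u\rangle-\langle qu,u\rangle\big).$$
This function is convex, and it is 1-Lipschitz in $q$. It is coercive, because $\langle p,u\rangle+\langle qu,u\rangle$ has mean zero and vanishes identically only for $(p,q)=0$. Also $F_h(p,0)\ge\min h+|p|$. All the minima below are therefore attained. Put
$$r=\min_pF_h(p,0),\qquad\bar r=\min_{p,q}\big(F_h(p,q)+\eta|q|\big),\qquad\sigma=r-\bar r\ge0.$$
Define $A_h\in C(S_E)$ and $B_h\in C(S_W)$ by
$$A_h(u)=\min_p\big(8nF_h(p,0)+\langle p,u\rangle\big),$$
$$B_h(w)=\min_{p,q}\Big(\epsilon^{-1}\big(F_h(p,q)+3\bar r+3\sqrt{\sigma^2+|q|^2}\big)+\langle q,w\rangle\Big).$$
Both are nondecreasing in $h$. For $B_h$, this holds because $\bar r+\sqrt{(r-\bar r)^2+|q|^2}$ is nondecreasing in each of $r$ and $\bar r$ when $r\ge\bar r$.

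**Step 1: $[A_h]\le8n\sigma$.** Suppose $F_h(p_1,0)\le\rho$ and $F_h(p_2,0)\le\rho$. Put $\bar p=(p_1+p_2)/2$ and $b=(p_1-p_2)/2$. If $b\ne0$, then
$$h(u)-\langle\bar p,u\rangle\le\rho-|\langle b,u\rangle|\le\rho-\frac{\langle b,u\rangle^2}{|b|}=\rho-\frac{|b|}n+\langle qu,u\rangle,$$
where $q=|b|I/n-bb^\top/|b|\in W$ has $|q|\le|b|$. Hence $\bar r\le\rho-|b|/(2n)$, that is,
$$|p_1-p_2|\le4n(\rho-\bar r).\tag{7}$$
Let $p_*$ attain $r$ and let $p_u$ attain $A_h(u)$. Then $F_h(p_u,0)\le r+|p_u-p_*|/(8n)$, so (7) gives $|p_u-p_*|\le8n\sigma$. Thus $A_h-\langle p_*,\cdot\rangle$ is a minimum of $8n\sigma$-Lipschitz functions.

**Step 2: $B_h$ singles out a direction.** We claim that some $q_0\in W$ satisfies
$$\operatorname{Lip}(B_h-\langle q_0,\cdot\rangle)\le\epsilon\sigma,\qquad2\beta\sigma\le|q_0|\le\sigma.\tag{8}$$
The function $f(q)=\min_pF_h(p,q)$ is convex and 1-Lipschitz, with $f(0)=r$. For $|w|\le1$, let $q_w$ minimize
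$$J_w(q)=f(q)+3\sqrt{\sigma^2+|q|^2}+\epsilon\langle q,w\rangle.$$
If $\sigma=0$, then every $q_w$ is zero and (8) holds.

Suppose $\sigma>0$. The first and last terms together are 2-Lipschitz, so optimality gives $3|q_w|\le2\sqrt{\sigma^2+|q_w|^2}$. Hence $|q_w|\le\sigma$. On this ball, the middle term has Hessian at least $I/\sigma$. Strong convexity gives $|q_w-q_0|\le\epsilon\sigma$, which proves the Lipschitz bound.

For the lower bound on $|q_0|$, let $q_*$ attain $\bar r$. Then $f(q_*)=r-\sigma-\eta|q_*|$, which forces $|q_*|\ge\sigma$. With $s=\eta\sigma/3$, convexity gives $f(sq_*/|q_*|)\le r-\eta s$. Therefore
$$r-|q_0|+3\sigma\le J_0(q_0)\le r-\eta s+3\sigma+\frac{3s^2}{2\sigma}=r+3\sigma-\frac{\eta^2\sigma}6.$$
This proves (8).

**Step 3: choice of frame.** By (5) and (8), every $z\in S_W$ satisfies
$$|c_z^W(B_h)|\ge2\beta\sigma-2L\epsilon\sigma\ge\beta\sigma.$$
If $\sigma=0$, then $c_z^W(B_h)=0$. If $\sigma>0$, define
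$$T_h(z)=c_z^W(B_h)/|c_z^W(B_h)|.$$
We use the inequality $\big|x/|x|-y/|y|\big|\le2|x-y|/|x|$. Together with (6) and (8), it shows that $T_h:S_W\to S_W$ has Lipschitz constant at most $2C\epsilon/\beta\le1/2$. Let $z(h)$ be its unique fixed point. When $\sigma=0$, choose $z(h)$ arbitrarily. Set
$$c(h)=c^E_{z(h)}(A_h),\qquad\Theta(h)=\Phi^E_{z(h)}(A_h),\qquad\Psi(h)=\Phi^W_{z(h)}(B_h).$$
When $\sigma=0$ we have $[A_h]=[B_h]=0$, so these values do not depend on the choice of $z(h)$.

**Step 4: $\Psi$ pays for turning the frame.** Let $h\le h'$. Write $z=z(h)$, $z'=z(h')$ and $\sigma'=\sigma(h')$, and put
$$D=\Phi_z^W(B_{h'})-\Phi_z^W(B_h)\ge0.$$
By (C2), $|c_z^W(B_{h'})-c_z^W(B_h)|\le LD$. We claim that
$$\sigma'|z'-z|\le4LD/\beta.$$
This is trivial if $\sigma'=0$. If $\sigma=0$, then $\beta\sigma'\le|c_z^W(B_{h'})|\le LD$, which suffices. If both are positive, the contraction property of $T_{h'}$ gives
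$$|z'-z|\le2|T_{h'}(z)-z|=2|T_{h'}(z)-T_h(z)|\le\frac{4LD}{\beta\sigma'}.$$
The claim, (6) and (8) now yield
$$\Psi(h')-\Psi(h)\ge D-C\epsilon\sigma'|z'-z|\ge C\epsilon\sigma'|z'-z|.\tag{9}$$

**Step 5: properties (C1) and (C2).** Put $D'=\Phi_z^E(A_{h'})-\Phi_z^E(A_h)\ge0$ and $e=8nC\sigma'|z'-z|$. By Step 1 and (6),
$$|c(h')-c(h)|\le LD'+e,\qquad\Theta(h')-\Theta(h)\ge D'-e.$$
By (9), the potential $\tilde\Phi=\Theta+(16n/\epsilon)\Psi$ satisfies
$$\tilde\Phi(h')-\tilde\Phi(h)\ge D'+e\ge|c(h')-c(h)|/L.$$

Replacing $h$ by $\lambda h+a+\langle p,\cdot\rangle$ replaces $\sigma$, $A_h$ and $B_h$ by
$$\lambda\sigma,\qquad\lambda A_h+8na+\langle p,\cdot\rangle,\qquad\lambda B_h+4a/\epsilon,$$
and leaves $T_h$ unchanged. Hence $c$ and $\Phi=\tilde\Phi/(8n+64n/\epsilon^2)$ satisfy (C1) and (C2), with a larger $L$. They are $G$-equivariant because $A_{gh}=gA_h$, $B_{gh}=gB_h$ and, when $\sigma>0$, $z(gh)=gz(h)$.

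**Step 6: property (C3).** Let $z=z(h)$. Choose a witness $U_A$ of $A_h$ for $\Phi_z^E$ and a witness $U_B$ of $B_h$ for $\Phi_z^W$. Apply Lemma 10 to the convex problems defining $r$, $\bar r$, $A_h(u)$ for $u\in U_A$, and $B_h(w)$ for $w\in U_B$. In the last problems, treat $\sigma$ and $\bar r$ as constants. The union $U\subset S_E$ of the resulting sets has
$$|U|\le(n+1)(1+|U_A|)+(n+\dim W+1)(1+|U_B|).\tag{10}$$

Suppose $h'\le h$ and $h'=h$ on $U$. Then $h'$ has the same $r$, $\bar r$ and $\sigma$ as $h$. Moreover, $A_{h'}\le A_h$ with equality on $U_A$, and $B_{h'}\le B_h$ with equality on $U_B$. Thus $\Phi_z^E(A_{h'})=\Phi_z^E(A_h)$ and $\Phi_z^W(B_{h'})=\Phi_z^W(B_h)$. By (C2), also $c_z^W(B_{h'})=c_z^W(B_h)$.

If $\sigma>0$, it follows that $z$ is the fixed point of $T_{h'}$. If $\sigma=0$, the frame is irrelevant. In both cases $\Phi(h')=\Phi(h)$. ∎

*Proof of Theorem 3.* Take $G=O(d)$, and apply the center to the support function $h_S(u)=\max_{s\in S}\langle s,u\rangle$. Properties 1 and 2 follow from equivariance, (C1) and (C2). Property 3 follows from (C1), (C2) and
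$$\langle s,\cdot\rangle\le h_S\le V+\langle p,\cdot\rangle\qquad(s\in S).$$
For property 4, choose one maximizing point of $S$ for each direction in a nonempty witness of $h_S$. The Hausdorff bound follows from (4).

For $d=2$, the circle $S_W$ is a single orbit. Under the stabilizer of a point of $S_W$, both $E$ and $W$ split into two lines. Hence $|U_A|,|U_B|\le4$, and (10) gives $m\le15+25=40$. ∎

### A.3 Flocking guarantees

*Proof of Theorem 4.* By induction, $M_i(t)$ consists of initial velocities and $v_i(t)=c(M_i(t))$. Put $\phi_i(t)=\Phi(M_i(t))\in[0,V]$. For $j\in\mathcal N_i(t)\cup\{i\}$ we have $M_j(t)\subset S_i(t)$, so
$$|v_i(t+1)-v_j(t)|\le L\big(\phi_i(t+1)-\phi_j(t)\big).\tag{11}$$
The increments $d_i(t)=\phi_i(t+1)-\phi_i(t)$ are therefore nonnegative, with $\sum_td_i(t)\le V$. Taking $j=i$ proves (a).

Suppose $i$ and $j$ are neighbors at step $t$. By (11), the four distances $|v_k(t+1)-v_l(t)|$ with $k,l\in\{i,j\}$ sum to at most $2L(d_i(t)+d_j(t))$. By the triangle inequality, their sum is at least $2|v_i(t)-v_j(t)|$ and at least $2|v_i(t+1)-v_j(t+1)|$. Velocities are affine during a step, so throughout this step
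$$|v_i-v_j|\le L\big(d_i(t)+d_j(t)\big).\tag{12}$$
Consequently, the integral of $|v_i-v_j|$ over all steps at whose start $i$ and $j$ are neighbors is at most $\delta$. Induction on $t$ gives (b).

By property 3, all relative speeds are at most $2LV$, so any single step changes a distance by at most $\delta$. Fix a pair and a time. If the pair were neighbors at every sampling time so far, their distance is at least $|x_{ij}(0)|-\delta$. Otherwise, consider the last sampling time at which their distance exceeded $R$. That step reduces the distance by at most $\delta$, and the subsequent steps together reduce it by at most $\delta$. This proves (c).

Each $\phi_i$ is nondecreasing and takes finitely many values, so all increments eventually vanish. Then (11), (12) and (b) give a common constant velocity. Summing the integral bound along a path completes (d). ∎

### A.4 Differentiable controllers in the plane

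*Proof of Theorem 6.* Index the agents by $n\in\mathbb Z^2$. With zero initial velocities, all agents have the same acceleration, so the inputs of $\mathcal F$ never change. The linearization about this trajectory is invariant in space and time and has finite range.

Let $\tau K_t(n)$ be the derivative of the first coordinate of $x_n(t)$ with respect to the first coordinate of $v_0(0)$. The kernel $K_t$ is supported in a ball of radius $O(t)$. Adding a common velocity changes no input of $\mathcal F$, so $\sum_nK_t(n)=t$.

Write $\nabla_kK(n)=K(n+e_k)-K(n)$. Initial velocities $\pm Ve_1$ with suitable signs show that $\|\nabla_kK_t\|_1\le\Gamma(t)$ for $k=1,2$. Suppose, for a contradiction, that $\Gamma(t)=o(t^{1/4})$. Then
$$H(\omega,\xi)=\sum_{t\ge0}\sum_nK_t(n)e^{-i\omega t-in\cdot\xi}$$
converges for $\operatorname{Im}\omega<0$ and real $\xi$. Let $\|\cdot\|_A$ denote the $\ell^1$ norm of the Fourier coefficients in $\xi$, which dominates the supremum norm. As $\operatorname{Im}\omega\uparrow0$, uniformly in $\operatorname{Re}\omega$,
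$$\|(e^{i\xi_k}-1)H(\omega,\cdot)\|_A=o\big(|\operatorname{Im}\omega|^{-5/4}\big).\tag{13}$$

**Step 1: a rational representation.** Put $z=e^{i\omega}$ and $w_k=e^{i\xi_k}$. Since the memory is finite, $H$ is a constant multiple of an entry of $z(zI-\mathbf M(w))^{-1}$, where $\mathbf M$ is a matrix of Laurent polynomials. Write $H=P/Q$ with coprime polynomials in $(z,w_1,w_2)$. The leading coefficient of $Q$ in $z$ is a monomial in $w$.

For a dense set of real $\xi$, the polynomials $P$ and $Q$ have no common root in $z$. For these $\xi$, the identity $QH=P$ shows that $Q$ has no root with $|z|>1$. By continuity of the roots, this holds for all real $\xi$. Regarding $P$ and $Q$ as entire functions of $(\omega,\xi)$, we have
$$Q(\omega,\xi)\ne0\qquad\text{for }\operatorname{Im}\omega<0,\ \xi\in\mathbb R^2.\tag{14}$$
Let $\mu$ be the order of $Q(\cdot,0)$ at $\omega=0$. Since $H(\omega,0)=z/(z-1)^2$, the function $P(\cdot,0)$ has order $\mu-2$. Hence the lowest homogeneous part $P_0$ of $P$ at the origin has degree $\nu\le\mu-2$.

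**Step 2: damping is at most quadratic.** Let $\xi(s)=s\theta+s^2\theta'$ with $\theta,\theta'$ real. By Weierstrass preparation, $Q(\omega,\xi(s))$ is a unit times $\prod_{j=1}^\mu(\omega-\omega_j(s))$ near the origin. The $\omega_j$ are convergent Puiseux series vanishing at $0$. We claim that
$$\omega_j(s)=a_js+O(s^2)\quad\text{with }a_j\text{ real}.$$
Otherwise, take the first term $bs^\alpha$ with $\alpha<2$ that is not a real multiple of $s$. Applying (14) to every determination of the series for real $s$ of either sign gives $\operatorname{Im}(be^{i\pi\alpha l})\ge0$ for all integers $l$. If $\alpha=1$, this makes $b$ real. If $\alpha\in(0,2)\setminus\{1\}$, the numbers $e^{i\pi\alpha l}$ form a group of at least three roots of unity, which forces $b=0$. This proves the claim.

It follows that the lowest homogeneous part $Q_0$ of $Q$ has degree $\mu$. Letting $s\to0$ in $s^{-\mu}Q(sa,\xi(s))$ shows that the real numbers $a_j$ are the roots of $Q_0(\cdot,\theta)$. For a real point $p=(a,\theta)$, let $k(p)$ be the multiplicity of $a$ among these roots. The factorization gives, for every $p'=(\zeta,\theta')\in\mathbb C\times\mathbb R^2$,
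$$Q(sp+s^2p')=O\big(s^{\mu+k(p)}\big).\tag{15}$$

**Step 3: the leading part has no multiple pole.** We claim that every real $p=(a,\theta)$ with $\theta\ne0$ satisfies
$$\operatorname{ord}_pQ_0-\operatorname{ord}_pP_0\le1.\tag{16}$$
Put $l=\operatorname{ord}_pP_0$. The coefficient of $s^{\nu+l}$ in $P(sp+s^2p')$ is a polynomial in $p'$. Its part of degree $l$ is the first nonzero Taylor term of $P_0$ at $p$. We can therefore choose $p'\in\mathbb C\times\mathbb R^2$ with $\operatorname{Im}\zeta<0$ at which this coefficient is nonzero. By (15), as $s\downarrow0$,
$$|H(sp+s^2p')|\gtrsim s^{-2-k(p)+l}.$$
By (13), the left side is $o(s^{-7/2})$. Hence $k(p)-l\le1$. Since $k(p)\ge\operatorname{ord}_pQ_0$, this gives (16).

**Step 4: there is a curved wave front.** Write $P_0/Q_0=P_1/Q_1$ in lowest terms, so that $\deg Q_1\ge\deg P_1+2$. Every factor of $Q_1$ can be taken monic in $\omega$. It then has only real roots for real $\theta$, and hence has real coefficients.

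Suppose all irreducible factors of $Q_1$ are linear. Consider the real projective line on which one of them vanishes, and note that its points have $\theta\neq0$. Each remaining factor vanishes somewhere on this line, while $P_1$ does not vanish identically on it. Summing over its points gives
$$\sum_p(\operatorname{ord}_pQ_1-1)\ge\deg Q_1-1>\deg P_1\ge\sum_p\operatorname{ord}_pP_1.$$
This contradicts (16). Thus $Q_1$ has an irreducible factor $Q_*$ of degree at least two.

On some interval of $y$, the polynomial $Q_*(\cdot,1,y)$ has a simple, nonzero, real analytic root $a(y)$. The regular arc $\gamma(y)=(1,y)/a(y)$ satisfies $Q_*(1,\gamma(y))=0$. By irreducibility, it is not contained in a line. After shrinking the interval, its curvature does not vanish.

Let $k>l$ now denote the multiplicities of $Q_*$ in $Q_0$ and $P_0$. After shrinking again, $\omega=1$ has multiplicity exactly $k$ in $Q_0(\cdot,\gamma(y))$ and exactly $l$ in $P_0(\cdot,\gamma(y))$.

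**Step 5: the front focuses.** Expand $P$ and $Q$ at $(s+s^2\zeta,s\gamma(y))$ in powers of $s$. The coefficient of $s^{\nu+j}$ in $P$ is a polynomial in $\zeta$ of degree at most $j$, whose $\zeta^j$ coefficient is $\partial_\omega^jP_0(1,\gamma(y))/j!$. The first coefficient that is not identically zero in $(y,\zeta)$ thus has index $j=l'\le l$. Likewise, by (15), the first nonzero coefficient of $Q$ is that of $s^{\mu+k}$, and it has degree exactly $k$ in $\zeta$.

With $e=\mu+k-\nu-l'\ge3$, we obtain
$$s^eH(s+s^2\zeta,s\gamma(y))\longrightarrow\varrho(y,\zeta),$$
where $\varrho$ is the ratio of these two coefficients. The convergence is locally uniform where the denominator is nonzero.

For a suitable $y_0$, the function $\varrho(y_0,\cdot)$ is rational, nonzero and vanishes at infinity, so it is not periodic. Choose $\zeta_0$ with $\operatorname{Im}\zeta_0<0$ such that $\varrho(y_0,\zeta_0)\ne\varrho(y_0,\zeta_0-1)$ and the denominator is nonzero at both points. Put
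$$\omega=s+s^2\zeta_0,\qquad s'=s+s^2,\qquad f(\xi)=(e^{i\xi_1}-1)H(\omega,\xi).$$
Then $\omega=s'+s'^2\zeta'$ with $\zeta'\to\zeta_0-1$. For a smooth bump $\chi\ge0$ supported close enough to $y_0$, the functional
$$\Lambda_sf=\int\chi(y)\big[f(s\gamma(y))-f(s'\gamma(y))\big]\,dy$$
satisfies
$$s^{e-1}\Lambda_sf\longrightarrow i\int\frac{\chi(y)}{a(y)}\big[\varrho(y,\zeta_0)-\varrho(y,\zeta_0-1)\big]\,dy\ne0.$$
Hence $|\Lambda_sf|\gtrsim s^{-2}$.

On the other hand, let $I(x)=\int\chi(y)e^{-ix\cdot\gamma(y)}dy$. Estimate (2) applies to both $I$ and $\nabla I$. With $x=sn$,
$$|\Lambda_s(e^{-in\cdot\xi})|=|I(x)-I((1+s)x)|\lesssim\frac{\min\{1,s|x|\}}{(1+|x|)^{1/2}}\le s^{1/2}.$$
By (13), $|\Lambda_sf|\lesssim s^{1/2}\|f\|_A=o(s^{-2})$. This is the desired contradiction. ∎

*Proof of Proposition 8.* Up to step $T$ and for small $V$, the graph is fixed and both coordinates obey the same linear system. It therefore suffices to show that $\|\nabla_kK_t\|_1\lesssim t^{1/4}$.

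For $\xi\in[-\pi,\pi]^2$, put $\lambda=(2-\cos\xi_1-\cos\xi_2)/4$. In the variables $(x/\tau,v)$, the symbol of one step is
$$\begin{pmatrix}1-\lambda/2&1-\lambda/2\\-\lambda&1-\lambda\end{pmatrix}.$$
Its eigenvalues are $\rho e^{\pm i\vartheta}$, where $\rho^2=1-\lambda/2$, $\rho\sin\vartheta=\sqrt{\lambda(1-9\lambda/16)}$ and $0\le\vartheta<\pi/2$. Hence
$$\hat K_t=\rho^{t+1}\frac{\sin t\vartheta}{\sin\vartheta}.$$
Here $\rho\le e^{-c|\xi|^2}$, $\sin\vartheta\asymp|\xi|$, $|\partial^\alpha\vartheta|\lesssim|\xi|^{1-|\alpha|}$ and $|\nabla\vartheta|^2=1/8+O(|\xi|^2)$.

Split $f=(e^{i\xi_k}-1)\hat K_t$ by a smooth partition of unity on the torus. Take one piece supported in $|\xi|\lesssim1/t$, and pieces $f_b$ supported in $|\xi|\asymp b$ for dyadic $b$ with $1/t\le b\lesssim1$. Since $\nabla_kK_t$ is supported in $|n|\le t+1$, we need only sum Fourier coefficients over this ball. The first piece is bounded and has support of area $O(t^{-2})$, so it contributes $O(1)$.

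Each $f_b$ is a sum of two terms $Ae^{\pm it\vartheta}$ with $|\partial^\alpha A|\lesssim b^{-|\alpha|}e^{-ctb^2}$ for $|\alpha|\le2$. Allowing $c>0$ to decrease, we get
$$|(\Delta_\xi+t^2/8)f_b|\lesssim\big(t^2b^2+t/b+b^{-2}\big)e^{-ctb^2}\lesssim(t/b)\,e^{-ctb^2}.$$
Let $w_b(n)=1+(b/t)\big||n|^2-t^2/8\big|$. By Parseval's identity, $\|w_b\check f_b\|_2\lesssim be^{-ctb^2}$. Summing over annuli of unit width gives $\sum_{|n|\le t+1}w_b(n)^{-2}\lesssim t/b$. By the Cauchy–Schwarz inequality, $f_b$ contributes $O\big((tb)^{1/2}e^{-ctb^2}\big)$. The sum over dyadic $b$ is $O(t^{1/4})$. ∎

### A.5 Differentiable controllers in space

*Proof of Theorem 9.* Take a graph satisfying (3), with vertices $1,\dots,n$ and edges $1,\dots,3n/2$. Represent vertex $u$ by the agent at $(6u,0,0)$, and also occupy $(6u\pm1,0,0)$ and $(6u\pm2,0,0)$. Assign the three edges at $u$ to the vertical columns above $(6u-2,0,0)$, $(6u,0,0)$ and $(6u+2,0,0)$.

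For edge $e$, fill its two columns up to height $n+2e$. At that height, extend each top by two steps in the second coordinate, and join the two ends by a straight row. The communication graph is then a subdivision of the expander. Each edge becomes a path of length between $2n$ and $O(n)$, and $N=O(n^2)$.

Let $t=\lfloor(n/3)\log_2n\rfloor$. We may assume $\Gamma(t)<\infty$. The communication graph is then unchanged up to step $t$ for all small initial velocities. Let $\tau K(i,j)$ be the derivative of the first coordinate of $x_i(t)$ with respect to the first coordinate of $v_j(0)$.

As in Section A.4, the row $K(i,\cdot)$ is supported within $t$ hops of $i$ and sums to $t$. Rows of neighboring agents differ by at most $\Gamma(t)$ in $\ell^1$. Rows of adjacent expander vertices therefore differ by $O(n\Gamma(t))$.

Each expander vertex has only $O(\sqrt n)$ vertices within expander distance $\frac12\log_2n$. For large $n$, at least half of all pairs of expander vertices are thus more than $2t$ hops apart in the formation. Their rows have disjoint supports, and so differ by at least $2t$ in $\ell^1$. By (3), $t\lesssim n\Gamma(t)$. Hence $\Gamma(t)\gtrsim\log n\gtrsim\log N$. ∎
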